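\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Ih}{\mathcal I_h}
\newcommand{\Res}{\mathcal R}
\newcommand{\Est}{\mathfrak E}
\newcommand{\M}{\mathcal M}
\newcommand{\Dt}{{\Delta t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Mesh-Uniform Data-to-Rollout Estimates for Free-Energy Learning from a Single Trajectory via Exponential Time Differencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A free energy and a diffusion coefficient can be learned from state pairs and then evolved by an exponential time differencing (ETD) scheme that preserves the maximum bound and dissipates the learned energy. Hu, Ji, and Li bounded the resulting prediction error by the training residual. Their bound assumes joint identifiability and diverges under mesh refinement. We remove both limitations for the periodic Allen--Cahn equation in any dimension. We show that one trajectory determines the coefficient, and the force on its range, unless it is stationary, spatially homogeneous, or a single eigenmode of a linear equation. For every other smooth trajectory we prove a maximum-norm data-to-rollout estimate whose constant is independent of the mesh size, the time step, and the sampling interval $\Dt$. Inside the observed range, its two exponents in the residual are optimal, and substepping reduces the sampling bias to $e^{-c/\sqrt{\Dt}}$. The estimate is uniform in time for rollouts that approach a stable phase.
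\end{abstract}

\begin{keywords}
free-energy learning; exponential time differencing; joint identifiability; mesh-uniform stability; maximum-bound principle; inference error.
\end{keywords}

\begin{AMS}
65M06, 65M15, 65M32, 35K57, 35R30.
\end{AMS}

\section{Introduction}

The data in this paper are noisy grid samples of one solution of
\begin{equation}\label{eq:pde}
u_t=a_\star\Delta u-F'(u),\qquad x\in\Omega:=(\R/2\pi\mathbb Z)^d,
\end{equation}
recorded in pairs separated by a time $\Dt$. Neither the coefficient $a_\star>0$ nor the density $F$ is known. A model $(a,F_\theta)$ is fitted to the pairs and is then used to predict other solutions. We ask how accurate these predictions must be when the training residual is small.

Learning the energy keeps the gradient-flow structure in the fitted model; see \cite{vonn,gruber,marsh} for several approaches. Hu, Ji, and Li \cite{hjl} combined this idea with stabilized ETD \cite{djlq} in their framework of trajectory-inferred free energy (TIFE). Their scheme preserves the maximum bound and dissipates the learned energy. With time step $\tau$ and mesh size $h$, its discrete $L^2$ error is $O(\tau+h^2+\delta_F+\delta_a)$, where $\delta_F$ is the uniform error in $F'$ and $\delta_a=|a-a_\star|$ \cite[Theorems 5.3 and 5.5]{hjl}. For known $a_\star$, their link to the data \cite[Corollaries 2.3 and 5.4]{hjl} reads, on a uniform grid,
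\begin{equation}\label{eq:old}
\delta_F\le Ch^{-d/2}\bigl(\Dt^{-1}+h^{-2}\bigr)\bigl(\Res_\infty+\Dt^2\bigr)+C\rho_{\rm data}.
\end{equation}
Here $\Res_\infty$ is the largest residual plus the noise level, and $\rho_{\rm data}$ is a fill distance. Even with zero residual, the right-hand side tends to zero only if $\Dt=o(h^{1+d/4})$. For unknown $a_\star$, the required stability inequality is assumed \cite[Assumption 2.4]{hjl}. Higher-order structure-preserving ETD schemes \cite{qwzz} improve the temporal error but do not affect these inference terms.

A second line of work treats recovery as an inverse problem. Kaltenbacher and Rundell \cite{kr1} reconstruct a reaction term from a final state. They assume that this state has nonvanishing gradient and that its range contains all earlier ranges, and their analysis is one-dimensional. In \cite{kr2} they also recover a conductivity from additional observations. Brunk, Egger, and Habrich \cite{beh} study uniqueness and regularized estimation for the Cahn--Hilliard equation. For models with finitely many parameters, Salmaniw and Browning \cite{sb} reduce nonidentifiability to an auxiliary elliptic equation. Jung and Kim \cite{jk1,jk2} bound the error of Allen--Cahn forces in a finite basis in terms of the conditioning of a moment matrix. For analytic ordinary differential equations, Zhu et al.\ \cite{zhu} bound the learned vector field by the loss and the integrator error. To our knowledge, none of these works gives a mesh-uniform bound for an unknown coefficient and a nonparametric force in terms of the state-pair residual.

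We prove such a bound. Let the candidate forces be bounded in $C^s$ for an integer $s\ge1$; the case $s=1$ is the class of $C^2$ energies used in \cite{hjl}. Let $\Res$ be the root-mean-square residual plus the noise level, when $k\ge1$ ETD steps of size $\tau=\Dt/k$ are taken across each pair. The choice $k=1$ includes the loss of \cite{hjl}. Inside the observed range, the coefficient error, the force error, and the maximum-norm rollout error are bounded by a constant times
\begin{equation}\label{eq:E}
\boxed{\;\Est:=\tau+h^2+h^s|\log h|
+\Bigl(\frac{\Res}{\Dt}\Bigr)^{\frac{2s}{2s+1}}
+\Res^{\frac{2s}{2s+5}}+e^{-c/\sqrt{\Dt}}.\;}
\end{equation}

\paragraph{Main contributions.}
\begin{itemize}
\item We replace the identifiability assumption by a complete classification of the trajectories that fail to identify $(a_\star,F')$ (Theorem~\ref{thm:rigid}). For the quartic and Flory--Huggins potentials, every trajectory that depends on both $x$ and $t$ suffices.
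\item We prove the bound \eqref{eq:E} for every admissible model, with no relation between $h$ and $\Dt$ (Theorems~\ref{thm:ident} and~\ref{thm:main}). A weaker mesh-uniform bound holds up to the extreme observed values.
\item We show that neither exponent of $\Res$ in \eqref{eq:E} can be increased (Theorem~\ref{thm:sharp}).
\end{itemize}

The proofs use several known devices: local polynomial weights and bump perturbations from nonparametric estimation \cite{tsy}, exponential weights for heat kernels \cite{davies}, and evaluation of the equation near the later observation time \cite{kr1}. The step that removes the sampling bias converts the time variation of the force error into a spatial difference across a regular level set. This allows it to be absorbed into the left-hand side of the estimate.

\paragraph{Organization of the paper.}
Section~2 proves identifiability and bounds the inference errors. Section~3 recalls the structural properties of the rollout. Section~4 proves the data-to-rollout estimate and its sharpness. Section~5 discusses the scope of the results.

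\section{Inferring the coefficient and the free energy from one trajectory}

\subsection{Spatial discretization}
We use a uniform periodic grid of mesh size $h\le1/2$, with nodal restriction $\Ih$, inner product $\ip vw=h^d\sum_xv(x)w(x)$, and norm $\|\cdot\|_h$. The one-sided differences are $D_i^\pm$, and $A_h=-\Delta_h=-\sum_iD_i^-D_i^+$. For a positive grid function $\omega$, put
\[
\|v\|_{1,\omega}=\ip{\omega}{|v|},\qquad \|v\|_{\infty,\omega}=\max_x\frac{|v(x)|}{\omega(x)}.
\]
We omit $\omega$ when it equals one, and we write $\|v\|_{\rm Lip}=\|v\|_\infty+\max_i\|D_i^+v\|_\infty$. The semigroup $e^{-tA_h}$ is contractive in $\|\cdot\|_h$ and in $\|\cdot\|_\infty$. Finally, $\M(z)=z/(e^z-1)$, with $\M(0)=1$.

\subsection{Admissible models}
Fix an integer $s\ge1$ and constants $\beta>0$, $\kappa\ge\Lambda>0$, and $0<a_{\min}<a_{\max}$. Write $N=-F'$ and $N_\theta=-F_\theta'$. A pair $(a,F_\theta)$ is \emph{admissible} if $a\in[a_{\min},a_{\max}]$ and
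\[
\|N_\theta\|_{C^s}:=\max_{0\le j\le s}\max_{|z|\le\beta}|N_\theta^{(j)}(z)|\le\Lambda,
\qquad N_\theta(\beta)\le0\le N_\theta(-\beta).
\]
No particular parameterization is required. Forces are extended to $\R$ with Lipschitz constant $\Lambda$. Throughout,
\[
g:=N_\theta-N,\qquad b:=a-a_\star,\qquad L:=aA_h.
\]

\begin{assumption}[Regularity of the observed trajectory]\label{ass}
The pair $(a_\star,F)$ is admissible and $F\in C^3[-\beta,\beta]$. The observed solution of \eqref{eq:pde} satisfies $u\in C^5(Q)$ and $|u|\le\beta$, where $Q=\Omega\times[0,T_0]$.
\end{assumption}

This assumption is in force from now on. The regularity of $u$ is automatic if $F$ and $u(\cdot,0)$ are smooth. The observed range and the set of regular points are
\[
J:=u(Q),\qquad \mathcal O:=\{(x,t)\in\Omega\times(0,T_0):\nabla u(x,t)\ne0\}.
\]

\subsection{Substepped state-pair objective}
Let $\Dt\le\min\{1/2,T_0\}$. For $0\le m<\lfloor T_0/\Dt\rfloor$ we observe
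\[
U_-^m=\Ih u(m\Dt)+\eta_-^m,\qquad U_+^m=\Ih u((m+1)\Dt)+\eta_+^m,
\]
with arbitrary perturbations $\eta^m_\pm$. Let $\tau=\Dt/k$ with an integer $k\ge1$. The ETD1 map with stabilization $\kappa_0\in[0,\kappa]$ is
\begin{equation}\label{eq:etd}
\Phi_{\kappa_0}(v)=e^{-\tau(L+\kappa_0)}v+\int_0^\tau e^{-t(L+\kappa_0)}\,dt\;\bigl[\kappa_0v+N_\theta(v)\bigr].
\end{equation}
With $\rms_m$ denoting the root mean square over the pairs, define
\begin{equation}\label{eq:res}
\Res:=\rms_m\|\Phi_{\kappa_0}^k(U_-^m)-U_+^m\|_h+\mathfrak N,
\qquad \mathfrak N:=\rms_m\bigl(\|\eta_-^m\|_h+\|\eta_+^m\|_h\bigr).
\end{equation}
For $k=1$ and $\kappa_0=0$, the first term is the residual minimized in \cite{hjl}. The map $\Phi_{\kappa_0}^k$ has Lipschitz constant at most $e^{(\kappa+\Lambda)\Dt}$ in $\|\cdot\|_h$. Hence the noise-free residuals satisfy
\begin{equation}\label{eq:clean}
r^m:=\Phi_{\kappa_0}^k(\Ih u(m\Dt))-\Ih u((m+1)\Dt),\qquad \rms_m\|r^m\|_h\le C\Res.
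\end{equation}

The positive constants $C$ and $c$ may depend on $u$, $F$, the constants fixed in Section~2.2, and the interval on which an error is measured. They never depend on $h$, $\Dt$, $k$, $\kappa_0$, the noise, or the candidate $(a,F_\theta)$.

\subsection{Joint identifiability}
Call $u$ \emph{exceptional} if one of the following holds:
\begin{itemize}
\item[(E1)] $u$ is independent of $t$;
\item[(E2)] $u$ is independent of $x$;
\item[(E3)] $N$ is affine on $J$ and $u=z_0+e^{\mu t}\varphi(x)$ with $\Delta\varphi=-\gamma\varphi$, for some constants $z_0,\mu,\gamma$.
\end{itemize}
An exceptional trajectory does not determine $a_\star$. Indeed, it solves the equation with any coefficient $a>0$ and with the force $(a/a_\star)N$, $N$, or $N+(a-a_\star)\gamma(z-z_0)$, respectively. We show that there are no other obstructions.

We use the following classical fact. It combines spatial unique continuation \cite{ss} with forward and backward uniqueness \cite{lm}.
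\begin{itemize}
\item[(UC)] Let $v\in C^2(Q)$ solve $v_t=a_\star\Delta v+qv$ with $q$ bounded. If $v$ vanishes on a nonempty open set, or on $\Omega\times\{t\}$ for one $t$, then $v\equiv0$.
\end{itemize}
It applies to linear combinations of $u_t$ and the $\partial_iu$, with $q=N'(u)$.

\begin{lemma}[Every interior level has a regular point]\label{lem:regular}
If (E2) fails, then $\mathcal O$ is dense in $Q$ and $u(\mathcal O)=\intr J$.
\end{lemma}

\begin{proof}
Density follows from (UC), and $u(\mathcal O)\subset\intr J$ is clear. Let $z\in\intr J$. The closed sets $\{t:u(\cdot,t)\ge z\}$ and $\{t:u(\cdot,t)\le z\}$ are disjoint by (UC), and neither equals $[0,T_0]$. They therefore do not cover $[0,T_0]$. Thus $u(\cdot,t)-z$ changes sign for all $t$ in some interval $[t_1,t_2]\subset(0,T_0)$ with $t_1<t_2$.

Suppose that $z\notin u(\mathcal O)$. Put $v=\pm(u-z)$, with the sign chosen so that $\pm N(z)\ge0$. Then $v_t-a_\star\Delta v\ge-\Lambda|v|$. On $\Omega\times[t_1,t_2]$ the gradient of $v$ vanishes wherever $v$ does, so $\nabla v^+=1_{\{v>0\}}\nabla v$ is Lipschitz in $x$. Consequently, almost everywhere and in distributions,
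\[
(\partial_t-a_\star\Delta+\Lambda)v^+=1_{\{v>0\}}(v_t-a_\star\Delta v+\Lambda v)\ge0.
\]
Since the heat kernel is positive and $v^+(t_1)\not\equiv0$, we get $v^+(t_2)>0$ everywhere. This contradicts the sign change at $t_2$.
\end{proof}

\begin{theorem}[Classification of nonidentifying trajectories]\label{thm:rigid}
If $u$ is not exceptional, there are $P_1,P_2\in\mathcal O$ with
\begin{equation}\label{eq:separate}
\boxed{\;u(P_1)=u(P_2),\qquad \Delta u(P_1)\ne\Delta u(P_2).\;}
\end{equation}
Thus $u$ determines $a_\star$ and $F'|_J$ if and only if it is not exceptional.
\end{theorem}

\begin{proof}
Assume that (E1) and (E2) fail and that no such points exist. We derive (E3). On $\mathcal O$, the function $\Delta u$ depends only on the value of $u$, and hence so does $u_t$. By Lemma~\ref{lem:regular}, $u_t=V(u)$ on $\mathcal O$ for a function $V$ defined on all of $\intr J$. Along the gradient direction at a regular point, $u$ is a local coordinate, so $V\in C^4$. Insert $u_t=V(u)$ into $u_{tt}=a_\star\Delta u_t+N'(u)u_t$ and use $a_\star\Delta u=(V-N)(u)$. This gives
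\begin{equation}\label{eq:wronski}
a_\star V''(u)|\nabla u|^2=(V'N-N'V)(u)\qquad\text{on }\mathcal O.
\end{equation}

Suppose that $V''\not\equiv0$. Choose an open interval $I$ on which neither $V$ nor $V''$ vanishes. On the nonempty open set $\mathcal O\cap u^{-1}(I)$, put $\vartheta=\int^u dz/V(z)$, as in functional separation of variables \cite{mr}. Then $\vartheta_t=1$ and
\[
|\nabla\vartheta|^2=\frac{|\nabla u|^2}{V(u)^2},\qquad
\Delta\vartheta=\frac{\Delta u}{V(u)}-\frac{V'(u)|\nabla u|^2}{V(u)^2}.
\]
By \eqref{eq:wronski}, both expressions are $C^1$ functions of $u$. Their time derivatives vanish while $u_t\neq0$, so both are constant. The identity
\[
\tfrac12\Delta|\nabla\vartheta|^2=|D^2\vartheta|^2+\nabla\vartheta\cdot\nabla\Delta\vartheta
\]
gives $D^2\vartheta=0$. Thus $\nabla\vartheta$ equals a constant vector $p\ne0$ on a space-time ball. On that ball $\nabla u-pu_t=0$, and (UC) extends this relation to $Q$. By periodicity,
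\[
p\int_\Omega u_t^2\,dx=\int_\Omega\bigl(a_\star\Delta u+N(u)\bigr)\nabla u\,dx=0.
\]
This forces (E1), a contradiction.

Hence $V$ is affine. By density $u_t=V(u)$ on $Q$, so $V\not\equiv0$. Now \eqref{eq:wronski} reads $V'N=N'V$, and differentiation gives $N''V=0$. So $N$ is affine on $J$, and the vanishing Wronskian gives $N=c_1V$ for a constant $c_1$. It follows that $a_\star\Delta u=(1-c_1)V(u)$. If $V$ were constant, $\Delta u$ would be constant, hence zero, and (E2) would hold. Therefore $V=\mu(z-z_0)$ with $\mu\neq0$, which yields (E3).

Finally, a second model solved by $u$ satisfies $b\Delta u+g(u)=0$. Then \eqref{eq:separate} gives $b=0$, and so $g=0$ on $J$.
\end{proof}

\begin{remark}[Exact identifiability on a fixed grid]
Assumption 2.4 of \cite{hjl} requires that equal one-step responses on the data imply $a=a_\star$. For the full admissible class this can fail even when $u$ is not exceptional. Suppose that $\|N\|_{C^s}<\Lambda$ and that the nodal input values are distinct and lie in $(-\beta,\beta)$. The integral operator in \eqref{eq:etd} is invertible. For $a$ near $a_\star$, the true one-step responses are therefore matched by changing the force by $O(|a-a_\star|)$ at these finitely many values. Disjoint bumps realize this change within the class. Some mesh-dependent remainder is thus unavoidable in that inequality.
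\end{remark}

\subsection{Response kernels and level-set test functions}

\begin{lemma}[Weighted kernel bounds]\label{lem:kernel}
Put $c_0=\min\{1,(8\sqrt{a_{\max}})^{-1}\}$. Let $0<\sigma\le\Dt$ and $\ell\ge\max\{\sqrt{\Dt},h\}$, and let $\log\omega$ have Lipschitz constant at most $c_0/\ell$. Then the operators
\[
e^{-\sigma L},\qquad \sigma Le^{-\sigma L},\qquad \sqrt\sigma D_i^\pm e^{-\sigma L},\qquad \M(\sigma L)
\]
are bounded in $\|\cdot\|_{1,\omega}$ and in $\|\cdot\|_{\infty,\omega}$ by a constant depending only on $d$, $a_{\min}$, and $a_{\max}$.
\end{lemma}

\begin{proof}
Each operator is a convolution on $h\mathbb Z^d$, acting on periodic functions, with weights
\[
\mathsf k(x)=\Bigl(\frac h{2\pi}\Bigr)^d\int_{[-\pi/h,\pi/h]^d}\mathsf m(\xi)e^{\mathrm ix\cdot\xi}\,d\xi .
\]
Put $\varsigma_j=(2/h)\sin(h\xi_j/2)$ and $Z=a\sigma\sum_j\varsigma_j^2$. The symbols $\mathsf m$ are the periodic functions $e^{-Z}$, $Ze^{-Z}$, $\mathrm i\sqrt\sigma e^{\pm\mathrm ih\xi_i/2}\varsigma_ie^{-Z}$, and $\M(Z)$.

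Let $\ell_\sigma=\max\{\sqrt\sigma,h\}$. For real $\xi$ and $y$ with $|y|\le2c_0/\ell_\sigma$, we have $|\varsigma(\xi+\mathrm iy)-\varsigma(\xi)|\le2|y|$. Thus $\sqrt{a\sigma}\,\varsigma(\xi+\mathrm iy)$ lies within $1/2$ of the real vector $X=\sqrt{a\sigma}\,\varsigma(\xi)$, and
\[
\bigl|Z(\xi+\mathrm iy)-|X|^2\bigr|\le|X|+\tfrac14\le\tfrac12|X|^2+1.
\]
If $\operatorname{Re}Z\le1/2$, this implies $|X|^2\le3$ and $|\operatorname{Im}Z|\le5/2$. So $Z$ stays away from the poles of $\M$. All four symbols are therefore analytic in this tube and bounded there by $Ce^{-|X|^2/4}\le Ce^{-c\sigma|\xi|^2}$ on the period cell.

Shifting the contour by $y=2c_0x/(|x|\ell_\sigma)$, or by $y=0$ when $x=0$, gives
\[
|\mathsf k(x)|\le C(h/\ell_\sigma)^de^{-2c_0|x|/\ell_\sigma}.
\]
Since $h\le\ell_\sigma\le\ell$, we obtain $\sum_x|\mathsf k(x)|e^{c_0|x|/\ell}\le C$, which proves both bounds.
\end{proof}

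\begin{lemma}[Level-set test functions]\label{lem:test}
Let $P=(x^0,t^0)\in\mathcal O$ and $\epsilon>0$, and order the coordinates so that $\partial_1u(P)\ne0$. There are $\lambda_P\in(0,1)$, $C_P\ge1$, and $\zeta\in C^\infty(\Omega)$ with the following properties. The interval $I_P=[t^0-\lambda_P,t^0+\lambda_P]$ lies in $[0,T_0]$, and $\partial_1u\ne0$ on $\supp\zeta\times I_P$. Whenever
\[
t^*\in I_P,\qquad |z-u(P)|\le\lambda_P,\qquad C_Ph\le\lambda\le\lambda_P,
\]
there is a grid function $\phi$ such that:
\begin{itemize}
\item[(a)] $|u(\cdot,t^*)-z|\le\lambda$ and $|\Delta u(\cdot,t^*)-\Delta u(P)|\le\epsilon$ on $\supp\phi$, and $\zeta=1$ within distance $2\lambda_P$ of $\supp\phi$;
\item[(b)] $\ip\phi1=1$, and $\ip{\phi}{(\Ih u(t^*)-z)^j}=0$ for $1\le j<s$;
\item[(c)] $\|\phi\|_1\le C_s$, where $C_s$ depends only on $s$;
\item[(d)] $\|\phi\|_h\le C\lambda^{-1/2}$, $\|A_h\phi\|_h\le C\lambda^{-5/2}$, and $\|A_h\phi\|_1\le C\lambda^{-2}$, where $C$ may depend on $P$ and $\epsilon$.
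\end{itemize}
\end{lemma}

\begin{proof}
Choose $\varrho<1/4$ so that the space-time cube of half-width $4\varrho$ about $P$ lies in $Q$, and so that $\partial_1u\ne0$ and $|\Delta u-\Delta u(P)|\le\epsilon$ on it. Let $\zeta$ equal one on the spatial cube of half-width $3\varrho$ and be supported in the cube of half-width $4\varrho$.

Write $x=(x_1,x')$ and $I_1=[x_1^0-\varrho,x_1^0+\varrho]$. By continuity there is $\lambda_P\le\varrho$ such that $u(I_1,x',t)$ contains $[u(P)-3\lambda_P,u(P)+3\lambda_P]$ whenever $|x'-x^{0\prime}|\le\lambda_P$ and $t\in I_P$. Take smooth nonnegative functions $\chi(x')$ and $\psi(y)$ of integral one, supported in $\{|x'-x^{0\prime}|<\lambda_P\}$ and $(-1,1)$, respectively. The function $\psi$ is fixed independently of $P$, and $\chi=1$ if $d=1$. Put
\[
y(x)=\frac{u(x,t^*)-z}{\lambda},\qquad
\Pi(x)=\lambda^{-1}\,1_{I_1}(x_1)\,\chi(x')\,|\partial_1u(x,t^*)|\,\psi(y(x)).
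\]
A change of variable in $x_1$ gives $\int\Pi y^j\,dx=\int\psi(y)y^j\,dy$.

For $j\le2s-2$, the function $\Pi y^j$ is $C^2$, and its derivatives of order $l\le2$ are $O(\lambda^{-1-l})$. Enlarging its support by $2h$ in each coordinate gives a set of measure $O(\lambda)$. Comparing the integral with its Riemann sum, we get
\[
\ip{\Pi}{y^j}=\int\psi(y)y^j\,dy+O(h/\lambda).
\]
For large $C_P$, the matrix $(\ip\Pi{y^{i+j}})_{0\le i,j<s}$ is therefore as close as we wish to the positive definite moment matrix of $\psi$. Hence there is a polynomial $\mathsf p$ of degree less than $s$, with coefficients bounded in terms of $s$ alone, such that $\phi=\Ih(\Pi\,\mathsf p(y))$ satisfies (b). We may also assume $\ip\Pi1\le2$, which gives (c). Property (a) holds by construction, and (d) follows from the derivative and support bounds.
\end{proof}

\subsection{From the training residual to coefficient and force errors}
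Fix a compact interval $\A\subset\intr J$. Near the ends of $J$ the level sets degenerate, so we discount the force error there by a weight. For a bandwidth $\lambda>0$, define
\begin{equation}\label{eq:weight}
\begin{gathered}
\ell=\max\{\sqrt{\Dt},\lambda\},\qquad
\Theta(z)=\exp\Bigl(\frac{c_0\dist(z,\A)}{\ell\,\|\nabla u\|_{L^\infty(Q)}}\Bigr),\\
Y=\sup_{z\in J}\frac{|g(z)|}{\Theta(z)}+|b|+\tau+h^2.
\end{gathered}
\end{equation}

\begin{lemma}[Local inversion of the response]\label{lem:local}
In the setting of Lemma~\ref{lem:test}, let $[m\Dt,(m+1)\Dt]\subset I_P$, $t^*=(m+1)\Dt-\tau$, and $\lambda\ge\tau$. Put $\mathfrak d=\ip\phi{\Ih\Delta u(t^*)}$. Then $|\mathfrak d-\Delta u(P)|\le C_s\epsilon$ and
\begin{equation}\label{eq:local}
\begin{aligned}
|g(z)+b\,\mathfrak d|\le{}&C\Bigl[\lambda^s+\Bigl(\frac{\lambda^{-1/2}}{\Dt}+\lambda^{-5/2}\Bigr)\|r^m\|_h\Bigr]\\
&+C\bigl[\tau+h^2+h^s|\log h|+e^{-c/\ell}\bigr]+C\sqrt{\Dt}\,\Theta(z)Y .
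\end{aligned}
\end{equation}
The constants may depend on $P$ and $\epsilon$.
\end{lemma}

\begin{proof}
The bound on $\mathfrak d$ follows from Lemma~\ref{lem:test}(a)--(c). Shift time so that the pair occupies $[0,\Dt]$. Write $r=r^m$, $U=\Ih u$, $\underline t=\tau\lfloor t/\tau\rfloor$, and $\sigma=\Dt-t$.

\emph{Step 1: the error identity.}
The ETD iterates are the values at multiples of $\tau$ of the solution of
\[
W'+(L+\kappa_0)W=\kappa_0W(\underline t)+N_\theta(W(\underline t)),\qquad W(0)=U(0).
\]
The difference $w=W-U$ satisfies $w(0)=0$, $w(\Dt)=r$, and
\begin{equation}\label{eq:w}
w'+Lw=E(t):=g(U(\underline t))+b\,\Ih\Delta u(t)+\xi(t)+q(t),
\end{equation}
where
\begin{align*}
\xi(t)&=\kappa_0[U(\underline t)-U(t)]+N(U(\underline t))-N(U(t))+a[\Delta_hU(t)-\Ih\Delta u(t)],\\
q(t)&=\kappa_0[w(\underline t)-w(t)]+N_\theta(W(\underline t))-N_\theta(U(\underline t)).
\end{align*}
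Assumption~\ref{ass} gives $\|\xi\|_{\rm Lip}\le C(\tau+h^2)$. Pointwise, $|q(t)|\le C(|w(t)|+|w(\underline t)|)$.

Let $B=\int_0^{\Dt}e^{-\sigma L}d\sigma$, so that $B^{-1}=L+\Dt^{-1}\M(\Dt L)$. Set
\[
p_\sigma=B^{-1}e^{-\sigma L}\phi,\qquad S=g(U(t^*))+b\,\Ih\Delta u(t^*).
\]
Since $\int_0^{\Dt}p_\sigma\,d\sigma=\phi$, Duhamel's formula for \eqref{eq:w} gives
\begin{equation}\label{eq:identity}
\ip\phi S=\ip{p_0}r-\int_0^{\Dt}\ip{p_\sigma}{E(t)-S}\,d\sigma .
\end{equation}
By Taylor's formula and Lemma~\ref{lem:test}(a)--(c), the left-hand side is $g(z)+b\mathfrak d+O(\lambda^s)$.

\emph{Step 2: bounds for $p_\sigma$.}
The spectral theorem and Lemma~\ref{lem:test}(d) yield
\begin{equation}\label{eq:p2}
\|p_\sigma\|_h\le\|p_0\|_h\le C\bigl(\lambda^{-1/2}\Dt^{-1}+\lambda^{-5/2}\bigr).
\end{equation}
This bounds $\ip{p_0}r$.

The weight $\omega=\Theta(U(t^*))\ge1$ satisfies the hypothesis of Lemma~\ref{lem:kernel}. Since $h\le\lambda\le\ell$, we have $\omega\le C\Theta(z)$ on the supports of $\phi$ and $A_h\phi$. In $Le^{-\sigma L}\phi$, the factor $L$ may be placed either on the semigroup or on $\phi$. Therefore
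\begin{equation}\label{eq:p1}
\begin{gathered}
\|p_\sigma\|_{1,\omega}\le C\Theta(z)K(\sigma),\qquad \|p_\sigma\|_1\le CK(\sigma),\\
K(\sigma):=\frac1{\Dt}+\frac1{\sigma+\lambda^2}\le\frac2\sigma .
\end{gathered}
\end{equation}
From $p_\sigma=e^{-\sigma L/2}p_{\sigma/2}$ we then get
\begin{equation}\label{eq:pD}
\|D_1^-p_\sigma\|_{1,\omega}\le C\Theta(z)\sigma^{-3/2}.
\end{equation}
Lemma~\ref{lem:kernel} with the weight $\exp(c_0\dist(\cdot,\supp\phi)/\ell)$ gives
\begin{equation}\label{eq:pfar}
\bigl\|p_\sigma1_{\{\dist(\cdot,\supp\phi)\ge\lambda_P\}}\bigr\|_1\le C\sigma^{-1}e^{-c/\ell}.
\end{equation}
Finally, $\ip{Le^{-\sigma L}\phi}v=a\sum_i\ip{D_i^+e^{-\sigma L}\phi}{D_i^+v}$, so
\begin{equation}\label{eq:pLip}
|\ip{p_\sigma}v|\le C\bigl(\Dt^{-1}+\sigma^{-1/2}\bigr)\|v\|_{\rm Lip}.
\end{equation}

\emph{Step 3: the smooth terms.}
By \eqref{eq:pLip}, the terms $\xi$ and $b\,\Ih[\Delta u(t)-\Delta u(t^*)]$ contribute at most $C(\tau+h^2+\Dt|b|)$ to the integral in \eqref{eq:identity}.

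\emph{Step 4: the term $q$.}
Since $h+\Dt\le2\ell$, every node $x$ satisfies
\begin{equation}\label{eq:gweight}
|g(u(\tilde x,t))|\le CY\omega(x)\qquad\text{for }|\tilde x-x|\le h,\quad 0\le t\le\Dt .
\end{equation}
Gronwall's inequality in \eqref{eq:w} gives $\|w\|_{\infty,\omega}\le C\Dt\,Y$, and hence $\|E\|_{\infty,\omega}\le CY$. By Duhamel's formula and the bound on $\sigma Le^{-\sigma L}$,
\[
\|r-w(t)\|_{\infty,\omega}\le CY\Bigl(\sigma+\int_0^t\log\Bigl(1+\frac\sigma{t-t'}\Bigr)dt'\Bigr)\le CY\sqrt{\sigma\Dt},
\]
where we used $\log(1+y)\le\sqrt y$. As $\Dt-\underline t\le\sigma+\tau$, it follows that
\[
|q(t)|\le C|r|+CY\sqrt{(\sigma+\tau)\Dt}\;\omega .
\]
The first part is covered by \eqref{eq:p2}. For the second part, $\lambda\ge\tau$ implies
\[
\int_0^{\Dt}\sqrt{\sigma+\tau}\,K(\sigma)\,d\sigma\le4\sqrt{\Dt}+\sqrt\tau\log(1+\tau^{-2})\le C.
\]
By \eqref{eq:p1}, its contribution is at most $C\sqrt{\Dt}\,\Theta(z)Y$.

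\emph{Step 5: the time variation of the force error.}
It remains to treat $g(U(\underline t))-g(U(t^*))$. Put $G=g(u)$, and let a bar denote the mean over the segment from $x-he_1/2$ to $x+he_1/2$.

For $s\le2$ we have $\|\Ih(G-\bar G)\|_\infty\le Ch^s$, and $\int_0^{\Dt}K\,d\sigma\le C|\log h|$ because $\lambda\ge h$. For $s\ge3$ we have $\|\Ih(G-\bar G)\|_{\rm Lip}\le Ch^2$. By \eqref{eq:p1} or \eqref{eq:pLip}, replacing $G$ by $\bar G$ thus costs at most $C(h^2+h^s|\log h|)$.

With $\alpha=\zeta u_t/\partial_1u$, the chain rule gives
\[
G_t=\partial_1(\alpha G)-(\partial_1\alpha)G+(1-\zeta)g'(u)u_t .
\]
Averaging turns the derivative into an exact difference:
\[
\partial_t\Ih\bar G=D_1^+Z_1+Z_2+Z_3,\qquad Z_1(x)=(\alpha G)(x-he_1/2),
\]
where $Z_2$ and $Z_3$ are the means of the last two terms. By \eqref{eq:gweight}, $\|Z_1\|_{\infty,\omega}+\|Z_2\|_{\infty,\omega}\le CY$. The function $Z_3$ is bounded by $C$ and vanishes within distance $\lambda_P$ of $\supp\phi$. Summation by parts and \eqref{eq:p1}--\eqref{eq:pfar} give, for every $t'\in[0,\Dt]$,
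\[
|\ip{p_\sigma}{\partial_t\Ih\bar G(t')}|\le C\Theta(z)Y\sigma^{-3/2}+C\sigma^{-1}e^{-c/\ell}.
\]
For $t<\Dt$ we have $0\le t^*-\underline t=\Dt-(\underline t+\tau)\le\sigma$. Integrate first over $t'\in[\underline t,t^*]$ and then over $\sigma$. The contribution is at most $C\sqrt{\Dt}\,\Theta(z)Y+Ce^{-c/\ell}$. This proves \eqref{eq:local}.
\end{proof}

\begin{theorem}[The residual controls the coefficient and the force]\label{thm:ident}
Let $u$ be nonexceptional and let $\A\subset\intr J$ be a compact interval. There are $C,c>0$ such that every admissible pair satisfies
\begin{equation}\label{eq:ident}
\boxed{\;|a-a_\star|+\|F_\theta'-F'\|_{L^\infty(\A)}\le C\,\Est,\;}
\end{equation}
where $\Est$ is defined by \eqref{eq:E} and \eqref{eq:res}.
\end{theorem}

\begin{proof}
Take $P_1,P_2$ from Theorem~\ref{thm:rigid}, and enlarge $\A$ to contain their common value $z_*$. Apply Lemma~\ref{lem:test} at these two points with
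\[
\epsilon=|\Delta u(P_1)-\Delta u(P_2)|/(4C_s).
\]
Choose a compact interval $\A'\subset\intr J$ whose interior contains $\A$. By Lemma~\ref{lem:regular} and compactness, there are finitely many further points $P\in\mathcal O$, taken with $\epsilon=1$, such that the intervals $|z-u(P)|<\lambda_P$ cover $\A'$. Let $\lambda_0$ be the smallest $\lambda_P$ and $C_0$ the largest $C_P$ among all these points. Set
\[
\lambda=\max\Bigl\{C_0h,\ \tau,\ (\Res/\Dt)^{\frac2{2s+1}},\ \Res^{\frac2{2s+5}}\Bigr\}.
\]
Then
\[
\Res\bigl(\lambda^{-1/2}\Dt^{-1}+\lambda^{-5/2}\bigr)\le2\lambda^s\le C\Est,
\qquad e^{-c/\ell}\le e^{-c/\sqrt{\Dt}}+C\lambda^s .
\]
If $\lambda$ or $\Dt$ exceeds a fixed positive constant, then $\Est$ is bounded below and \eqref{eq:ident} follows from admissibility. We may thus assume that $\lambda\le\lambda_0$ and that $\Dt\le\lambda_0/2$ is small.

Each $I_P$ contains at least $\lambda_0/\Dt$ sampling intervals. By \eqref{eq:clean}, one of them has $\|r^m\|_h\le C\Res$. For that pair, Lemma~\ref{lem:local} gives
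\begin{equation}\label{eq:close}
|g(z)+b\,\mathfrak d|\le C\Est+C\sqrt{\Dt}\,\Theta(z)Y\qquad\text{for }|z-u(P)|\le\lambda_P .
\end{equation}
Apply this at $P_1$ and $P_2$ with $z=z_*$, where $\Theta(z_*)=1$. The two values of $\mathfrak d$ differ by at least $|\Delta u(P_1)-\Delta u(P_2)|/2$. Subtraction eliminates $g(z_*)$ and gives
\[
|b|\le C\Est+C\sqrt{\Dt}\,Y.
\]
Since $\mathfrak d$ is bounded and $\Theta\ge1$, \eqref{eq:close} now gives the same bound for $|g|/\Theta$ on $\A'$. On $J\setminus\A'$ we have $|g|/\Theta\le2\Lambda e^{-c/\ell}\le C\Est$, after decreasing $c$ if necessary. Altogether,
\[
Y\le C\Est+C\sqrt{\Dt}\,Y .
\]
For small $\Dt$ the last term is absorbed. Since $\Theta=1$ on $\A$, this proves \eqref{eq:ident}.
\end{proof}

\begin{corollary}[Force error up to the extreme observed values]\label{cor:edge}
If $u$ is not exceptional, then every admissible pair satisfies $|a-a_\star|+\|F_\theta'-F'\|_{L^\infty(J)}\le C\Est_J$, where
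\[
\Est_J:=h|\log h|+\Dt|\log\Dt|+(\Res/\Dt)^{\frac2{d+3}}+\Res^{\frac2{d+7}} .
\]
\end{corollary}

\begin{proof}
Let $\lambda=\max\{2\sqrt d\,h,\Dt,(\Res/\Dt)^{2/(d+3)},\Res^{2/(d+7)}\}$, so that $\lambda\le C\Est_J$. We may assume that $\lambda$ is small. Then $\Est\le C\Est_J$, and Theorem~\ref{thm:ident} bounds $b$.

Let $z=u(x^0,t^0)\in J$. At least $\lambda/\Dt$ sampling intervals lie within distance $4\lambda$ of $t^0$, and one of them has $\|r^m\|_h\le C\Res\lambda^{-1/2}$. Identity \eqref{eq:identity} holds for any grid function $\phi$. Take a fixed smooth nonnegative bump, scaled to radius $\lambda$ about $x^0$ and normalized by $\ip\phi1=1$. As in Step~2,
\[
\|p_0\|_h\le C\lambda^{-d/2}(\Dt^{-1}+\lambda^{-2}),\qquad \int_0^{\Dt}\|p_\sigma\|_1\,d\sigma\le C|\log\lambda| .
\]
Gronwall's inequality in \eqref{eq:w} gives $\|w\|_\infty\le C\Dt$, so $\|E(t)-S\|_\infty\le C(\Dt+h^2)$. Also, $\ip\phi S=g(z)+O(\lambda+|b|)$. Hence
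\[
|g(z)|\le C\bigl[\lambda+|b|+\Res\lambda^{-\frac{d+1}2}(\Dt^{-1}+\lambda^{-2})+(\Dt+h^2)|\log\lambda|\bigr]\le C\Est_J ,
\]
by the choice of $\lambda$.
\end{proof}

\section{Maximum bound and energy stability of the learned ETD scheme}

The rollout is the scheme of \cite{hjl},
\begin{equation}\label{eq:rollout}
v_h^{n+1}=\Phi_\kappa(v_h^n),\qquad t_n=n\tau .
\end{equation}
Write $H_\theta(z)=\kappa z+N_\theta(z)$, $H(z)=\kappa z+N(z)$, and
\[
\mathcal E_h[v]=\tfrac12\ip v{Lv}+\ip{F_\theta(v)}1,\qquad \hat\tau=\int_0^\tau e^{-\kappa t}dt\le\tau .
\]
Note that $e^{-\kappa\tau}+\kappa\hat\tau=1$. The following properties are known \cite{djlq}, \cite[Theorems 4.3 and 4.4]{hjl}. We include the short proof.

\begin{proposition}[Structure preservation]\label{prop:structure}
If $(a,F_\theta)$ is admissible and $\|v_h^0\|_\infty\le\beta$, then $\|v_h^n\|_\infty\le\beta$ and $\mathcal E_h[v_h^{n+1}]\le\mathcal E_h[v_h^n]$ for all $n$ and all $\tau>0$.
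\end{proposition}

\begin{proof}
On $[-\beta,\beta]$ the function $H_\theta$ is nondecreasing, so the endpoint signs give $|H_\theta|\le\kappa\beta$. By induction, $\|v_h^{n+1}\|_\infty\le e^{-\kappa\tau}\beta+\hat\tau\kappa\beta=\beta$.

With $y=v_h^{n+1}-v_h^n$ and $L_\kappa=L+\kappa$, the scheme reads $\tau^{-1}\M(\tau L_\kappa)y+L_\kappa v_h^{n+1}=H_\theta(v_h^n)$. The form $\frac12\ip v{L_\kappa v}$ is convex, and $F_\theta(z)-\kappa z^2/2$ is concave. Therefore
\[
\mathcal E_h[v_h^{n+1}]-\mathcal E_h[v_h^n]\le\ip{L_\kappa v_h^{n+1}-H_\theta(v_h^n)}y=-\tau^{-1}\ip{\M(\tau L_\kappa)y}y\le0,
\]
since $\M$ is positive on $[0,\infty)$.
\end{proof}

\section{Error analysis from the training data to the rollout}

Let $v$ be the solution of \eqref{eq:pde} on $\Omega\times[0,T]$ that is to be predicted. We assume that $|v|\le\beta$, and that $v_t$ and the spatial derivatives of $v$ up to order four are bounded. Put $v_h^0=\Ih v(0)$ and $e^n=v_h^n-\Ih v(t_n)$. Constants in this section may also depend on $v$.

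\subsection{Propagation of the inference errors}
The next lemma is a maximum-norm form of \cite[Theorem 5.5]{hjl}.

\begin{lemma}[Perturbation estimate]\label{lem:prop}
Let $\mathfrak r=\tau+h^2+|b|+\sup|g(v)|$. Then $\|e^n\|_\infty\le Ct_ne^{\Lambda t_n}\mathfrak r$ for $t_n\le T$. The same holds with any $\kappa_0\in[0,\kappa]$ in place of $\kappa$ in \eqref{eq:rollout}.
\end{lemma}

\begin{proof}
Put $\mathsf v=\Ih v$. Variation of constants gives
\[
e^{n+1}=e^{-\tau L_\kappa}e^n+\int_0^\tau e^{-(\tau-t)L_\kappa}\bigl[H_\theta(v_h^n)-H_\theta(\mathsf v(t_n))+R^n(t)\bigr]dt,
\]
where
\[
R^n(t)=g(\mathsf v(t_n))+H(\mathsf v(t_n))-H(\mathsf v(t_n+t))+(a\Delta_h\mathsf v-a_\star\Ih\Delta v)(t_n+t).
\]
Since $\|R^n\|_\infty\le C\mathfrak r$, we obtain
\begin{equation}\label{eq:rec}
\|e^{n+1}\|_\infty\le e^{-\kappa\tau}\|e^n\|_\infty+\hat\tau\|H_\theta(v_h^n)-H_\theta(\mathsf v(t_n))\|_\infty+C\hat\tau\mathfrak r .
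\end{equation}
The Lipschitz constant of $H_\theta$ is at most $\kappa+\Lambda$. Hence $\|e^{n+1}\|_\infty\le(1+\Lambda\tau)\|e^n\|_\infty+C\tau\mathfrak r$, and iteration proves the claim. The condition $\kappa\ge\Lambda$ was not used.
\end{proof}

\subsection{Fully discrete data-to-rollout estimate}

\begin{theorem}[Mesh-uniform data-to-rollout estimate]\label{thm:main}
Let Assumption~\ref{ass} hold, let $u$ be nonexceptional, and let $(a,F_\theta)$ be any admissible pair. The rollout \eqref{eq:rollout} preserves the maximum bound and dissipates $\mathcal E_h$. Moreover, with constants independent of $h$, $\Dt$, $k$, the noise, and $(a,F_\theta)$, the following hold.
\begin{itemize}
\item[(i)] If $v$ takes its values in a compact interval $\A\subset\intr J$, then
\begin{equation}\label{eq:main}
\boxed{\begin{aligned}
\max_{t_n\le T}\|v_h^n-\Ih v(t_n)\|_\infty\le C_T\Bigl[&\tau+h^2+h^s|\log h|+e^{-c/\sqrt{\Dt}}\\
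&+\Bigl(\frac\Res\Dt\Bigr)^{\frac{2s}{2s+1}}+\Res^{\frac{2s}{2s+5}}\Bigr].
\end{aligned}}
\end{equation}
\item[(ii)] Suppose that the hypotheses on $v$ in (i) hold on $[0,\infty)$ and that $v(t)$ converges uniformly to a constant $z_\infty$ with $F''(z_\infty)>0$. Then \eqref{eq:main} holds with constants independent of $T$.
\item[(iii)] Without any condition on the range of $v$ in $[-\beta,\beta]$, the error is at most $C_T(\Est_J+\sup\dist(v,J))$.
\end{itemize}
\end{theorem}

\begin{proof}
The structural properties are Proposition~\ref{prop:structure}. Part (i) follows from Lemma~\ref{lem:prop} and Theorem~\ref{thm:ident}. Part (iii) follows from Lemma~\ref{lem:prop}, Corollary~\ref{cor:edge}, and the Lipschitz bound $2\Lambda$ for $g$.

For (ii) we use the usual contraction argument near a stable equilibrium; compare \cite{larsson}. Choose $\varrho,\gamma>0$ so that $I_\infty=[z_\infty-2\varrho,z_\infty+2\varrho]\subset\intr J$ and $F''\ge\gamma$ on $I_\infty$. Enlarge $\A$ to contain $I_\infty$, and choose $T_1$ with $|v-z_\infty|\le\varrho$ for $t\ge T_1$.

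On $I_\infty$ we have $0\le H'\le\kappa-\gamma$ and $|H_\theta-H|\le C\Est$. If $t_n\ge T_1$ and $\|e^n\|_\infty\le\varrho$, then \eqref{eq:rec} gives
\[
\|e^{n+1}\|_\infty\le(1-\gamma\hat\tau)\|e^n\|_\infty+C\hat\tau\Est\le\max\{\|e^n\|_\infty,\ C\Est/\gamma\}.
\]
When $\Est$ is below a fixed constant, part (i) on $[0,T_1+1]$ and induction prove (ii). Otherwise (ii) follows from $\|e^n\|_\infty\le2\beta$.
\end{proof}

\begin{remark}[Consequences for training]
For $s\ge3$ the spatial terms in \eqref{eq:main} are $O(h^2)$. For $k=1$ the temporal bias is $O(\Dt)$, uniformly in $h$. Increasing $k$ reduces it towards $e^{-c/\sqrt{\Dt}}$ and needs no new data.

By Lemma~\ref{lem:prop}, the true model has $\Res\le C(\mathfrak N+\Dt(\tau+h^2))$. So does every candidate whose loss is no larger. The rollouts of such candidates converge whenever $h$, $\Dt$, and $\mathfrak N/\Dt$ tend to zero, provided $v$ stays in $J$. No relation between $h$ and $\Dt$ is needed.
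\end{remark}

\subsection{Optimality of the residual exponents}
For $\eta>0$, put
\[
\mathfrak e(\eta)=(\eta/\Dt)^{\frac{2s}{2s+1}}+\eta^{\frac{2s}{2s+5}}.
\]

\begin{theorem}[Matching lower bound]\label{thm:sharp}
Let $F$ and $u$ be smooth, with $\|N\|_{C^s}<\Lambda$. Let $z_0\in\intr J$ satisfy $N(z_0)=0$, and assume that $\nabla u\ne0$ at every point of $Q$ where $u=z_0$. Fix $T>0$ and $v\equiv z_0$. There is $c_1>0$ with the following property. For all $\Dt$ and $\eta$ with $\mathfrak e(\eta)\le c_1$, some admissible pair $(a_\star,F_\theta)$ satisfies
\[
\Res\le\eta,\qquad |g(z_0)|\ge c_1\mathfrak e(\eta),\qquad \max_{t_n\le T}\|e^n\|_\infty\ge c_1\mathfrak e(\eta)
\]
on noise-free data, for all sufficiently small $h$ and $\tau$.
\end{theorem}

\begin{proof}
Let $\lambda=\max\{(\eta/\Dt)^{2/(2s+1)},\eta^{2/(2s+5)}\}$, so that $\mathfrak e(\eta)/2\le\lambda^s\le\mathfrak e(\eta)$. Fix $\Psi\in C_c^\infty(-1,1)$ with $\Psi''(0)=1$, and put
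\[
\Gamma(z)=\epsilon\lambda^{s+2}\Psi\Bigl(\frac{z-z_0}\lambda\Bigr),\qquad g=\Gamma'',\qquad N_\theta=N+g .
\]
Then $\|g\|_{C^s}\le C\epsilon$ and $g(z_0)=\epsilon\lambda^s$. The pair is admissible if $\epsilon$ and $\lambda$ are small.

Choose a smooth vector field $\mathbf n$ on $Q$ that equals $\nabla u/|\nabla u|^2$ near $\{u=z_0\}$. For small $\lambda$ and any smooth $\alpha$,
\[
\alpha\Gamma'(u)=\dv(\alpha\mathbf n\Gamma(u))-\dv(\alpha\mathbf n)\Gamma(u).
\]
Put $\alpha_0=-|\mathbf n|^2/a_\star$. Expand $(\partial_t-a_\star\Delta)(\alpha_0\Gamma(u))$ and remove $\Gamma'(u)$ by the last identity. This gives
\[
g(u)=(\partial_t-a_\star\Delta)(\alpha_0\Gamma(u))+\dv(\boldsymbol\alpha_1\Gamma(u))+\alpha_2\Gamma(u),
\]
with smooth coefficients independent of $\lambda$ and $\epsilon$.

The set $\{x:|u(x,t)-z_0|\le\lambda\}$ has measure at most $C\lambda$. Thus $\|g(u)\|_{L^2}\le C\epsilon\lambda^{s+1/2}$ and $\|\Gamma(u)\|_{L^2}\le C\epsilon\lambda^{s+5/2}$. Using $\|e^{ta_\star\Delta}\dv\|_{L^2\to L^2}\le Ct^{-1/2}$, we obtain, for $m\Dt\le t\le(m+1)\Dt$,
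\[
\Bigl\|\int_{m\Dt}^te^{(t-t')a_\star\Delta}g(u(t'))\,dt'\Bigr\|_{L^2}
\le C\epsilon\min\{\Dt\lambda^{s+1/2},\lambda^{s+5/2}\}=C\epsilon\eta .
\]
Let $\tilde u^m$ be the smooth solution of the perturbed equation that equals $u$ at time $m\Dt$. By Gronwall's inequality, $\|\tilde u^m-u\|_{L^2}\le C\epsilon\eta$ at time $(m+1)\Dt$. Fix $\epsilon$ with $C\epsilon\le1/2$. Lemma~\ref{lem:prop}, applied with the perturbed model as the true one, shows that the training predictors converge to $\tilde u^m((m+1)\Dt)$ as $h,\tau\to0$. Hence $\Res\le\eta$ for small $h$ and $\tau$.

In the same way, the rollout from $z_0$ converges to the solution of $y'=N_\theta(y)$ with $y(0)=z_0$. Since $y''=N_\theta'(y)y'$, we have $y'\ge\epsilon\lambda^se^{-\Lambda t}$. Therefore $y(T)-z_0\ge\epsilon\lambda^s(1-e^{-\Lambda T})/\Lambda$, which proves the last inequality.
\end{proof}

\begin{remark}[The two regimes]
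The hypotheses hold for $F=(z^2-1)^2/4$, $\beta=1$, large $\Lambda$, $u(x,0)=\frac12\sin x_1$, and $z_0=0$. This follows from odd symmetry, the strong maximum principle, and Hopf's lemma.

Take $\eta=\Dt^p$ with $p>1$, so that $e^{-c/\sqrt{\Dt}}$ is negligible. The first term of $\mathfrak e(\eta)$ dominates for $p<(2s+5)/4$, and the second for $p>(2s+5)/4$. Thus neither exponent in \eqref{eq:ident} or \eqref{eq:main} can be increased. In particular, no bound that is linear in $\Res/\Dt$, with the remaining terms as in \eqref{eq:main}, can be mesh-uniform on the admissible class.
\end{remark}

\section{Conclusions and extensions}

Apart from the three families (E1)--(E3), one observed trajectory identifies both the diffusion coefficient and the force. The state-pair residual then controls the structure-preserving ETD rollout uniformly in the mesh, with optimal exponents inside the observed range. This removes the identifiability assumption and the negative powers of $h$ from the data-to-rollout analysis of \cite{hjl}.

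The results are proved for the periodic Laplacian with central differences, for $a_{\min}>0$, and under the regularity in Assumption~\ref{ass}, whereas the fixed-operator estimates of \cite{hjl} allow more general operators. Our constants depend on the observed trajectory and are not explicit. We do not claim that the logarithm, the exponential remainder, or the exponents in Corollary~\ref{cor:edge} are optimal. Other boundary conditions, vector-valued order parameters, and conserved flows are natural extensions.

\begin{thebibliography}{99}
\bibitem{beh} A. Brunk, H. Egger, and O. Habrich, \emph{On uniqueness and stable estimation of multiple parameters in the Cahn--Hilliard equation}, Inverse Problems, 39 (2023), 065002.
\bibitem{davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.
\bibitem{djlq} Q. Du, L. Ju, X. Li, and Z. Qiao, \emph{Maximum bound principles for a class of semilinear parabolic equations and exponential time-differencing schemes}, SIAM Rev., 63 (2021), pp. 317--359.
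\bibitem{gruber} A. Gruber, R. Roy-Chowdhury, I. Tezaur, and N. M. Urban, \emph{Flexible and stable dynamics discovery with Onsager's variational principle}, arXiv:2606.24106, 2026.
\bibitem{hjl} W. Hu, G. Ji, and X. Li, \emph{Data-driven free-energy learning from trajectories via structure-preserving exponential time differencing}, arXiv:2610.11931, 2026.
\bibitem{vonn} S. Huang, Z. He, and C. Reina, \emph{Variational Onsager neural networks (VONNs): A thermodynamics-based variational learning strategy for non-equilibrium PDEs}, J. Mech. Phys. Solids, 163 (2022), 104856.
\bibitem{jk1} S. Jung and H. Kim, \emph{Constrained weak identification of Allen--Cahn free energies with surface-tension calibration}, arXiv:2609.18403, 2026.
\bibitem{jk2} S. Jung and H. Kim, \emph{Inferring constitutive forces from noisy Allen--Cahn movies with moment equations}, arXiv:2610.02672, 2026.
\bibitem{kr1} B. Kaltenbacher and W. Rundell, \emph{On the identification of a nonlinear term in a reaction-diffusion equation}, arXiv:1905.12067, 2019.
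\bibitem{kr2} B. Kaltenbacher and W. Rundell, \emph{On the simultaneous recovery of the conductivity and the nonlinear reaction term in a parabolic equation}, arXiv:2101.06656, 2021.
\bibitem{larsson} S. Larsson, \emph{The long-time behavior of finite-element approximations of solutions to semilinear parabolic problems}, SIAM J. Numer. Anal., 26 (1989), pp. 348--365.
\bibitem{lm} J.-L. Lions and B. Malgrange, \emph{Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques}, Math. Scand., 8 (1960), pp. 277--286.
\bibitem{marsh} C. Marsh, R. Erban, and A. M\"unch, \emph{Extended pseudo-spectral physics-informed neural networks for phase-field models}, arXiv:2606.24660, 2026.
\bibitem{mr} W. Miller, Jr. and L. A. Rubel, \emph{Functional separation of variables for Laplace equations in two dimensions}, J. Phys. A, 26 (1993), pp. 1901--1913.
\bibitem{qwzz} C. Quan, X. Wang, P. Zheng, and Z. Zhou, \emph{Maximum bound principle and original energy dissipation of arbitrarily high-order rescaled exponential time differencing Runge--Kutta schemes for Allen--Cahn equations}, arXiv:2404.19188, 2024.
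\bibitem{sb} Y. Salmaniw and A. P. Browning, \emph{Structural identifiability of linear-in-parameter parabolic PDEs through auxiliary elliptic operators}, arXiv:2411.17553, 2024.
\bibitem{ss} J.-C. Saut and B. Scheurer, \emph{Unique continuation for some evolution equations}, J. Differential Equations, 66 (1987), pp. 118--139.
\bibitem{tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{zhu} A. Zhu, P. Jin, B. Zhu, and Y. Tang, \emph{On numerical integration in neural ordinary differential equations}, arXiv:2206.07335, 2022.
\end{thebibliography}

\end{document}
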